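# Bayesian Learning of Finitely Dependent and Rapidly Mixing Components: Sharp Bounds on the Number of Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A process on a finite alphabet is governed by an unknown stationary law, drawn from a known prior. We count the dates at which the Bayesian forecast of the next outcome differs by a given amount from the forecast of an agent who knows the law. For the i.i.d. laws of de Finetti's theorem there are finitely many such errors. We show that if the laws are finitely dependent, then almost surely there are $O(T^{1-c})$ errors before date $T$, where $c>0$ depends on the law and on the size of the errors counted. This is best possible: for every $c>0$, a mixture of one-dependent laws on four letters produces $T^{1-c}$ errors. Such a mixture has no representation that is learnable and sufficient for prediction in the sense of Jackson, Kalai and Smorodinsky. No positive bound on the $\beta$-mixing coefficients, however fast it decays, can replace finite dependence in the upper bound. When these coefficients are summable, the error dates have a finite sum of reciprocals, and every monotone error frequency compatible with this is reached by exponentially mixing laws.

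## 1 Introduction

A Bayesian representation $\mu=\int\mu_\theta\,d\lambda(\theta)$ separates what an observer does not know about a process into a parameter and the randomness that remains once the parameter is given. Jackson, Kalai and Smorodinsky (1999), henceforth JKS, ask two things of such a representation. Its components should be *sufficient for prediction*: given $\theta$, early observations should say little about the distant future. They should also be *learnable*: an observer who is not told $\theta$ should come to forecast like one who is. JKS seek representations with both properties by replacing de Finetti's exchangeability with an asymptotic reverse-mixing condition on $\mu$.

That condition concerns the mixture, whereas a modeler usually makes assumptions about the components. This paper determines how much learning follows from assuming that the components are stationary and become sufficient for prediction quickly. We begin with an example in which they do so after one period.

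**Example 1:** Two bits, $U_t$ and $V_t$, are observed at each date. The $U_t$ are fair coin flips. Fix $r\ge3$, and call a binary word a *key* if it begins with $r$ zeros, ends with $r$ ones, and contains no other string of $r$ equal bits. Occurrences of keys in the sequence $U$ never overlap. The parameter $\theta$ assigns a bit $\theta(w)$ to each key $w$, and under the prior these bits are independent and fair. The $V_t$ are fair coin flips subject to one restriction: over the dates of any occurrence of $w$, their sum has parity $\theta(w)$.

Hiding a single date removes the only restriction that could connect the dates before it to the dates after it. Under $\mu_\theta$ these two parts of the process are therefore independent. Moreover, hiding every $(2r)$th date leaves an i.i.d. uniform sequence, even under $\mu$. Yet whenever a key is about to be completed for the first time, an agent who knows $\theta$ can exclude an outcome to which the Bayesian gives probability $1/4$. For large $T$ this happens at least $T^{1-3/r}$ times before date $T$.

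**The Main Results.** Fix $\epsilon>0$ and call a date an *error* if the two agents' forecasts of the next outcome differ by at least $\epsilon$. The table shows what holds almost surely for stationary components on a finite alphabet. The two middle rows are proved here.

| Components | Errors before date $T$ | Sharpness |
|---|---|---|
| i.i.d. | bounded in number | |
| finitely dependent | $O(T^{1-c})$ for some $c=c(\theta,\epsilon)>0$ | one-dependent components reach every power below 1 |
| summable $\beta$-mixing coefficients | dates have a bounded sum of reciprocals | exponentially mixing components reach every compatible monotone frequency |
| ergodic | $o(T)$ (Al-Najjar and Shmaya (2014)) | |

Thus, under exponential mixing, errors can be as numerous as $T/(\log T(\log\log T)^2)$, but they cannot stay as numerous as the primes. The change between the two middle rows is abrupt. The polynomial saving is lost as soon as any positive amount of dependence is permitted at every distance. All our lower bounds hold for every representation of the constructed process that is sufficient for prediction, so a different choice of parameter does not avoid them.

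**Relationship to Earlier Work.** The closest paper is Al-Najjar and Shmaya (2014). They prove that, for a stationary process, errors relative to the ergodic or the tail-field representation have density zero. Adapting an example of Ryabko (1988), they also show that errors need not stop. In that example each record run exposes a new coordinate of the parameter, which gives on the order of $\log T$ errors. We borrow the idea of attaching an independent unknown bit to each context. Shields (1993) shows that, for the related problem of universal coding, no rate is valid for all ergodic processes.

Sharan, Kakade, Liang and Valiant (2018) bound the loss from forecasting with a short window by the mutual information between past and future. Han, Jiang and Wu (2024) combine such a memory term with a coding bound. With windows of logarithmic length, this method gives a mean error of order $1/\log T$. Our upper bound for summable coefficients is a summed version of their argument. The new contributions are the lower bounds, which show that the method is sharp under exponential mixing, and the polynomial bound under finite dependence, which needs a different argument. Parity checks are a familiar way to conceal dependence (see, e.g., Ornstein and Weiss (1975)), and non-overlapping words built from runs go back to Gilbert (1960).

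## 2 Definitions

Let $A$ be a finite alphabet with $|A|\ge2$, and let $X_1,X_2,\dots$ be the coordinates on $A^{\mathbb N}$. Write $X_s^t=(X_s,\dots,X_t)$, $\mathcal F_t=\sigma(X_1^t)$ and $\mathcal G_n^\infty=\sigma(X_n,X_{n+1},\dots)$. For a stationary law $\nu$ and a word $x$, $\nu(x)$ is the probability that the process begins with $x$. Total variation distance is denoted by $\|\cdot\|$, and logarithms are to base 2.

**Representations and Errors**

A *representation* of $\mu$ consists of a probability space $(\Theta,\mathcal B,\lambda)$ and a measurable family of laws $\mu_\theta$ with $\mu=\int\mu_\theta\,d\lambda(\theta)$. Unless we say otherwise, $P$, $E$ and "almost surely" refer to the joint law of $\theta$ and the process. Let $p_t$ and $p_t^\theta$ be the conditional laws of $X_{t+1}$ given $\mathcal F_t$ under $\mu$ and $\mu_\theta$.

**Definition:** The *error* at date $t$ is $e_t=\|p_t-p_t^\theta\|$, and
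$$N_\epsilon(T)=\#\{t:1\le t<T,\ e_t\ge\epsilon\}.$$

If a representation is learnable in the sense of JKS, then $e_t\to0$ almost surely. This is the only consequence of learnability that we use.

**The Speed of Sufficiency for Prediction**

Following JKS, a law $\nu$ is *sufficient for prediction* if, for each $t$, $\sup_{B\in\mathcal G_n^\infty}|\nu(B|\mathcal F_t)-\nu(B)|\to0$ $\nu$-almost surely as $n\to\infty$. A representation has this property if almost all its components do. Such a law gives every tail event $B$ probability 0 or 1, since $\nu(B|\mathcal F_t)=\nu(B)$ for all $t$.

**Definition:** For $g\ge0$, the *$\beta$-mixing coefficient* of $\nu$ is
$$\beta_\nu(g)=\sup_t E_\nu\Big[\sup_{B\in\mathcal G_{t+g+1}^\infty}|\nu(B|\mathcal F_t)-\nu(B)|\Big].$$
The law is *$k$-dependent* if $\beta_\nu(k)=0$, and *finitely dependent* if this holds for some $k$.

Equivalently, $\beta_\nu(g)$ is the supremum, over pairs of finite blocks separated by $g$ dates, of the distance between their joint law and the product of their marginals. It is nonincreasing in $g$. We write $\beta_\theta$ for $\beta_{\mu_\theta}$. The stationary 0-dependent laws are the i.i.d. laws.

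Suppose the components are stationary and $\beta_\theta(g)\to0$. Then each is sufficient for prediction, and it can be recovered from the limiting frequencies of words, which are tail measurable. So the representation is the tail-field representation of JKS. By the martingale computation in the proof of their Theorem 2, asymptotic reverse-mixing of $\mu$ then amounts to $e_t\to0$ almost surely.

## 3 The Main Theorems

The first two theorems treat finite dependence. In the first, the range of dependence may vary with $\theta$ and need not be bounded.

**Theorem 1:** Suppose that almost every $\mu_\theta$ is stationary and finitely dependent. For every $\epsilon>0$ and almost every $\theta$ there is $c>0$ such that $N_\epsilon(T)=O(T^{1-c})$, $\mu_\theta$-almost surely.

**Theorem 2:** For every $c>0$ there is a representation on four letters, with stationary one-dependent components, such that almost surely $N_{1/4}(T)\ge T^{1-c}$ for all large $T$.

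The next theorem gives both bounds for summable coefficients.

**Theorem 3:**

(i) Suppose that almost every $\mu_\theta$ is stationary and has $\sum_g\beta_\theta(g)<\infty$. Then $\sum_te_t^2/t<\infty$ almost surely. If the sums $\sum_g\beta_\theta(g)$ are bounded uniformly in $\theta$, then also $EN_\epsilon(T)=o(T/\log T)$ for every $\epsilon>0$.

(ii) Let $f:\mathbb N\to[0,1]$ be nonincreasing, with $\sum_tf(t)/t<\infty$. There is a representation on eight letters, with stationary components satisfying $\beta_\theta(g)\le2^{1-g/3}$, such that almost surely $N_{1/4}(T)\ge Tf(T)$ for all large $T$.

One might hope that sufficiently fast mixing restores Theorem 1. In fact it does not even improve the bound $o(T/\log T)$.

**Theorem 4:** Let $b(g)>0$ for all $g\ge1$, and let $\phi(T)\to0$. There is a representation on four letters, with stationary components satisfying $\beta_\theta(g)\le b(g)$ for all $g\ge1$, and there are deterministic dates $T_i\to\infty$, such that almost surely
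$$N_{1/4}(T_i)\ge\phi(T_i)\frac{T_i}{\log T_i}\qquad\text{for all large }i.$$

The lower bounds are properties of the processes themselves.

**Proposition 1:** For each process $\mu$ constructed for Theorems 2, 3(ii) and 4, the stated lower bound holds for every representation of $\mu$ that is sufficient for prediction, whether or not its components are stationary. In particular, no such representation is learnable.

To collect the results, call a nonincreasing $f:\mathbb N\to[0,1]$ *attainable* in a class of laws if there are an $\epsilon>0$ and a representation, on some finite alphabet and with components in the class, for which
$$P\big(N_\epsilon(T)\ge Tf(T)\text{ for all large }T\big)>0.$$

**Corollary 1:**

(a) Among stationary finitely dependent laws, $f$ is attainable if and only if $f(T)=O(T^{-c})$ for some $c>0$. The same holds among stationary one-dependent laws.

(b) Among stationary laws with summable $\beta$-mixing coefficients, $f$ is attainable if and only if $\sum_tf(t)/t<\infty$. The same holds among those with exponentially decaying coefficients.

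(c) Let $b\ge0$. The conclusion of Theorem 1 holds for all representations with stationary components satisfying $\beta_\theta(g)\le b(g)$, $g\ge1$, if and only if $b(g)=0$ for some $g\ge1$.

## 4 Discussion of Finite Dependence

Theorem 1 rests on a property of individual finitely dependent laws, for which we know no earlier source.

**Proposition 2:** Let $\nu$ be stationary and finitely dependent. For every $\epsilon>0$ there are $C,\gamma>0$ such that, for all $t\ge n\ge1$,
$$\nu\Big(\big\|\nu(X_{t+1}=\cdot\,|X_1^t)-\nu(X_{t+1}=\cdot\,|X_{t-n+1}^t)\big\|>\epsilon\Big)\le Ce^{-\gamma n}.$$

Finite dependence says that the remote past is irrelevant when the intervening dates are hidden. Proposition 2 concerns the case where they are observed, and then the remote past can matter at any distance, as in Example 1. Travers (2014) proves exponential bounds of a similar kind for a class of finite hidden Markov models. Here there need be no finite hidden state, and the process need not be a function of a finite window of an i.i.d. sequence (Aaronson, Gilat, Keane and de Valk (1989)).

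Informally, each date can carry only a limited amount of dependence between its past and its future. The proof selects a word that nearly reaches this limit, and shows that most occurrences of that word screen off the earlier history. The constructions for Theorems 3(ii) and 4 escape the limit by nesting short keys inside long ones, at the price of a little dependence at every distance.

Stationarity cannot be dropped from the upper bounds. In Example 3 of JKS the components are independent over time, and new coins appear at a positive fraction of dates. The size of the alphabet also matters: Theorem 2 is false on two letters.

**Proposition 3:** If $|A|=2$ and the components are stationary and one-dependent, then $EN_\epsilon(T)=O(T^{2/3})$ for every $\epsilon>0$.

## 5 Additional Remarks

JKS suggest using representations to assess the value of information. In our examples the value of knowing $\theta$ has a simple lower bound. At each error that we count, the informed agent can sell for its Bayesian price of $1/4$ a claim that will certainly pay nothing. With one-dependent components these riskless profits can grow like any power of $T$ below the first.

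We do not know whether Theorem 2 holds on three letters, or whether the exponent in Theorem 1 can be chosen independently of $\epsilon$. We have not determined the attainable frequencies for mixing rates that are not summable.

## Appendix: Proofs

We prove the upper bounds first, and then obtain all the lower bounds from one construction.

**Proof of Proposition 2:** Assume $\epsilon<1$, and let $\nu$ be $k$-dependent with $k\ge1$. For all words $L,R$, possibly empty,
$$\sum_{d\in A^k}\nu(LdR)=\nu(L)\nu(R).\tag{1}$$
Fix $a\in A^k$ with $\nu(a)>0$, and let
$$z=\sup\frac{\nu(LaR)}{\nu(L)\nu(R)},$$
where $L,R$ range over words of positive probability. By (1), $0<z\le1$. For all words $L,R$,
$$D(L,R):=z\nu(L)\nu(R)-\nu(LaR)\ge0.\tag{2}$$
Put $\kappa=1/(16|A|^k)$ and $\eta=\epsilon\kappa^2/2$. Choose words $u,v$ of positive probability with $D(u,v)\le\eta z\nu(u)\nu(v)$. Then
$$q:=\nu(uav)\ge\tfrac12z\nu(u)\nu(v)>0.$$

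We first show when an occurrence of $uav$ screens off the past. By (1), for any $L,R$,
$$\sum_{d,d'\in A^k}D(Ldu,\,vd'R)=\nu(L)\,D(u,v)\,\nu(R).$$
All terms on the left are nonnegative, so each is at most $\eta z\nu(L)\nu(u)\nu(v)\nu(R)$. Now let $x=Ld\,uav\,d'R$ be a word of positive probability such that
$$\nu(Ldu)\ge\kappa\nu(L)\nu(u),\tag{3}$$
$$\nu(vd'R)\ge\kappa\nu(v)\nu(R).\tag{4}$$
Then $D(Ldu,vd'R)\le(\epsilon/2)z\nu(Ldu)\nu(vd'R)$, that is,
$$\nu(x)\ge(1-\epsilon/2)\,z\nu(Ldu)\nu(vd'R).$$
For each letter $y$, (2) gives $\nu(xy)\le z\nu(Ldu)\nu(vd'Ry)$. Dividing, we get $(1-\epsilon/2)\nu(y|x)\le\nu(y|vd'R)$ for every $y$. Hence
$$\|\nu(\cdot|x)-\nu(\cdot|vd'R)\|\le\epsilon/2.\tag{5}$$

It remains to find such an occurrence. Let $\ell=|uav|+2k$, and place $J=\lfloor n/\ell\rfloor$ disjoint slots of length $\ell$ in the dates $t-n+1,\dots,t$. Call a slot a *hit* if it reads $d\,uav\,d'$ for some $d,d'\in A^k$. By $k$-dependence, the slots are hits independently, each with probability $q$.

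For a given slot, let $L$ be the entire history before it, let $L'$ be the part of $L$ from date $t-n+1$ on, and let $R$ be the history after it up to date $t$. A hit can *fail* in three ways: (3) can fail for $L$, (3) can fail for $L'$, or (4) can fail. Given $L$, the probability of a hit that fails in the first way is, by (2),
$$\sum_{d\text{ violating (3)}}\frac{\nu(Ld\,uav)}{\nu(L)}\le\sum_{d\text{ violating (3)}}\frac{z\nu(Ldu)\nu(v)}{\nu(L)}\le|A|^k\kappa z\nu(u)\nu(v)\le\frac q8.$$
The word $L$ determines which earlier slots failed in this way. So the Azuma–Hoeffding inequality shows that there are at least $qJ/4$ such failures with probability at most $e^{-Jq^2/32}$. The same argument applies to $L'$. It applies to $R$ when the slots are taken in reverse order. Finally, there are at most $7qJ/8$ hits with probability at most $e^{-Jq^2/32}$.

Since $7/8>3/4$, with probability at least $1-4e^{-Jq^2/32}$ some hit does not fail in any way. Applying (5) to $X_1^t$ and to $X_{t-n+1}^t$ at that hit puts both forecasts within $\epsilon/2$ of $\nu(\cdot|vd'R)$. ∎

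**Proof of Theorem 1:** We construct a forecast that does not use $\theta$, and then compare the Bayesian with it.

Let $n=\lfloor\log t/(10\log|A|)\rfloor$, so that $|A|^n\le t^{1/10}$. Let $F(w)$ be the empirical frequency of $w\in A^{n+1}$ in $X_1^t$. With $x=X_{t-n+1}^t$, let $\hat p_t(y)$ be proportional to $F(xy)$, and uniform if these frequencies all vanish.

If $\mu_\theta$ is $k$-dependent, each $F(w)$ has mean $\mu_\theta(w)$ and variance at most $(2n+2k+1)/(t-n)$. So $\Delta=\sum_w|F(w)-\mu_\theta(w)|$ has mean $O(t^{-2/5}\sqrt{\log t})$. Also, the probability that $\mu_\theta(x)<t^{-1/5}$ is at most $t^{-1/10}$. Thus, outside an event of probability $O(t^{-1/10}\sqrt{\log t})$, we have $\Delta\le t^{-3/10}$ and
$$\|\hat p_t-\mu_\theta(\cdot|x)\|\le\Delta/\mu_\theta(x)\le t^{-1/10}.$$
Let $B_t=\{\|\hat p_t-p_t^\theta\|>\epsilon/4\}$. Combining this estimate with Proposition 2, we see that almost every $\theta$ belongs to one of the sets
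$$\Theta_m=\{\theta:\mu_\theta(B_t)\le mt^{-1/m}\text{ for all }t\},\qquad m=1,2,\dots$$

Fix $m$, and let $H=\{\theta\in\Theta_m\}$. This event depends only on $\mu_\theta$, which is almost surely determined by the path. Hence $P(H^c|\mathcal F_t)\to0$ almost surely on $H$. Since $p_t=E[p_t^\theta|\mathcal F_t]$ and $\hat p_t$ is $\mathcal F_t$-measurable,
$$\|p_t-\hat p_t\|\le\epsilon/4+P(B_t\cap H|\mathcal F_t)+P(H^c|\mathcal F_t).$$
So, almost surely on $H$ and for all large $t$, the inequality $e_t\ge\epsilon$ implies the event
$$C_t=(B_t\cap H)\cup\{P(B_t\cap H|\mathcal F_t)\ge\epsilon/4\}.$$
By Markov's inequality, $P(C_t)\le(1+4/\epsilon)mt^{-1/m}$. With $c=1/(2m)$, the sum $S=\sum_tt^{c-1}1_{C_t}$ therefore has finite expectation. Since $\sum_{t<T}1_{C_t}\le ST^{1-c}$, the conclusion holds on $H$. ∎

For a stationary law, let $h_n=H(X_{n+1}|X_1^n)$ be the conditional Shannon entropy. It decreases to the entropy rate $h$, and $H(X_1^T)\ge Th$.

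**Lemma 1:** For a stationary law $\nu$,
$$\sum_{n\ge0}(h_n-h)\le\Big(1+\sum_{g\ge0}\beta_\nu(g)\Big)\log(|A|+1).$$

**Proof:** Any two laws on $A^N$ have a coupling that is optimal for all suffixes at once (Goldstein (1979)): for each $g$, the two words differ somewhere after position $g$ with probability equal to the distance between the corresponding marginals. To construct it, match as much mass as possible on whole words, then as much of the remaining mass as possible on suffixes of length $N-1$, and so on.

Let $Z=X_{t+1}^{t+N}$. Given $X_1^t$, couple $Z$ in this way with a word $Z^*$ that has the unconditional law of $Z$. Then $Z^*$ is independent of $X_1^t$. Let $\tau$ be the last position at which $Z$ and $Z^*$ differ, or 0 if there is none. The event $\tau>g$ has probability at most $\beta_\nu(g)$.

The word $Z$ is determined by $Z^*$ and the variable-length word $Z_1^\tau$. The latter can be written with $\tau+1$ symbols from $A$ and a stop symbol. Hence the mutual information satisfies
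$$\sum_{n<N}(h_n-h_{t+n})=I(X_1^t;Z)\le H(Z_1^\tau)\le(1+E\tau)\log(|A|+1).$$
Let $t\to\infty$ and then $N\to\infty$. ∎

**Proof of Theorem 3(i):** Let $\Theta'$ be a set of positive prior probability on which $\sum_g\beta_\theta(g)$ is bounded. Countably many such sets cover almost all of $\Theta$. Let $E'$ denote expectation, and $\mu'$ the law of the process, given $\theta\in\Theta'$. By Lemma 1, the nonincreasing sequence $\delta_n=E'[h_n(\mu_\theta)-h(\mu_\theta)]$ is summable.

For any law $Q$ on $A^T$,
$$\sum_{t<T}E'e_t^2\le E'\log\frac{\mu_\theta(X_1^T)}{\mu(X_1^T)}\le E'\log\frac{\mu_\theta(X_1^T)}{Q(X_1^T)}+\log\frac1{\lambda(\Theta')}.\tag{6}$$
The first step uses Pinsker's inequality and the chain rule. The second uses $\mu\ge\lambda(\Theta')\mu'$ and $E'\log(\mu'/Q)\ge0$.

Put $n=n(T)=\lfloor\log T/(2\log|A|)\rfloor$. Let $Q$ be the mixture of Markov chains of order $n$ with a uniform initial word and with independent, uniformly distributed transition rows. Evaluating the Dirichlet integral in each row gives the standard bound
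$$Q(x_1^T)\ge|A|^{-n}(T+1)^{-|A|^{n+1}}\prod_{t=n+1}^T\mu_\theta(x_t|x_{t-n}^{t-1}).$$
Substituting in (6),
$$\sum_{t<T}E'e_t^2\le T\delta_{n(T)}+O(\sqrt T\log T).\tag{7}$$
Each value of $n$ equals $n(2^j)$ for a bounded number of $j$. Therefore
$$E'\sum_t\frac{e_t^2}{t}\le\sum_{j\ge1}2^{1-j}\sum_{t<2^j}E'e_t^2<\infty,$$
which proves the first assertion. For the second, take $\Theta'=\Theta$ in (7). A summable nonincreasing sequence satisfies $\delta_n=o(1/n)$, and $\epsilon^2N_\epsilon(T)\le\sum_{t<T}e_t^2$. ∎

**Proof of Proposition 3:** Take $A=\{0,1\}$. We use the known fact that a binary stationary one-dependent law is determined by its run probabilities $a_j=\mu_\theta(1^j)$ (Aaronson et al. (1989)). Write the indicator of a zero as $1-X_s$ and expand. The probability of a word of length $n+1$ becomes a signed sum of at most $2^{n+1}$ products, each with at most $n+1$ factors from $a_1,\dots,a_{n+1}$.

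Let $\xi$ record the cell containing $(a_1,\dots,a_{n+1})$ in a grid of mesh $16^{-n}$. Then $H(\xi)=O(n^2)$. Within a cell, the laws of $X_1^{n+1}$ are at distance $O(n4^{-n})$ from one another, and hence from their mixture. Their entropies, and those of $X_1^n$, differ by $O(n^24^{-n})$. Consequently
$$H(X_1^T)\le H(\xi)+n+T\,H(X_{n+1}|X_1^n,\xi)\le O(n^2)+T\big(Eh_n(\mu_\theta)+O(n^24^{-n})\big).$$
Lemma 1 and monotonicity give $h_n-h\le2\log3/(n+1)$. The first inequality in (6), with $\Theta'=\Theta$, now yields $\sum_{t<T}Ee_t^2=O(n^2+T/n)$. Take $n=\lceil T^{1/3}\rceil$. ∎

**The construction.** A letter is a triple of bits $X_t=(U_t,Y_t,V_t)$. The bit $Y_t$ is used only for Theorem 3(ii), and is otherwise omitted.

Let $\mathcal W$ be a set of binary words of length at least two, called *keys*, such that no key is a prefix or a suffix of another. An *occurrence* is an interval of dates $I$ such that $U_I\in\mathcal W$. Distinct occurrences have distinct left ends and distinct right ends.

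Each occurrence has coefficients $a^I_s\in\{0,1\}$. They vanish outside $I$, equal 1 at both ends of $I$, and are computed from $(U_I,Y_I)$ by a translation-invariant rule. Sums of coefficients are taken modulo 2. The *parity* of $I$ is $\sum_sa^I_sV_s$ modulo 2.

For $\theta\in\{0,1\}^{\mathcal W}$ and $x\in A^n$, define
$$\mu_\theta(x)=|A|^{-n}\prod_I\Big(1+(-1)^{\theta(U_I)+\sum_sa_s^IV_s}\Big),\tag{8}$$
where the product is over the occurrences contained in $x$.

Fix the $U$ and $Y$ coordinates. At most one factor involves the last date, and it averages to 1 over $V_n$. The same is true of the first date. So (8) is consistent under deletion of either end letter, and defines a stationary law. Summing out $V_n,V_{n-1},\dots$ in turn shows that the bits $U_t,Y_t$ are independent and fair. Let $\lambda$ make the bits $\theta(w)$ independent and fair, and put $\mu=\int\mu_\theta\,d\lambda$.

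Let $G$ be a finite interval of dates. A nonempty finite family of occurrences, each meeting $G$, *cancels on $G$* if its coefficient vectors sum to zero at every date of $G$.

**Lemma 2:**

(a) A family that cancels on $G$ covers $G$.

(b) For $g\ge1$ and every $\theta$, $\beta_\theta(g)$ is at most the probability, for two-sided fair sequences $U,Y$, that some family cancels on a given interval of $g$ dates.

**Proof:** (a) Suppose that $s\in G$ is not covered. If some members lie to the left of $s$, take the one among them that ends last. Its right end belongs to $G$ and to no other member, so the sum there is 1. The case of members to the right of $s$ is symmetric.

(b) Consider a word on consecutive intervals $L,G,R$, with $|G|=g$. Fix $U,Y$ on these intervals so that no family contained in the word cancels on $G$. Expand the product of the factors in (8) whose occurrences meet $G$. Every term except the constant 1 averages to zero over $V_G$. Summing (8) over $V_G$ therefore gives
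$$\mu_\theta(x_L)\,(|A|/2)^{-g}\,\mu_\theta(x_R).$$
So, where no family cancels, the law of $(X_L,(U_G,Y_G),X_R)$ agrees with the product of its three marginals. The distance between the two laws is at most the probability of the remaining event. ∎

Let $K(T)$ be the number of distinct keys that occur in $U_1^T$.

**Lemma 3:** For every representation of $\mu$ that is sufficient for prediction, almost surely $N_{1/4}(T)\ge K(T)$ for all $T$.

**Proof:** Under $\mu$, almost surely every key occurs infinitely often and all its occurrences have the same parity. The same then holds under almost every component $\nu$ of the given representation. The common parity of a key $w$ is determined by the tail of the process, so under $\nu$ it is almost surely a constant $b_\nu(w)$.

Suppose that $w$ is first completed at date $t+1$, and let $x=X_1^t$. Let $B\subset A$ consist of the letters that would complete $w$ after $x$ with parity $1-b_\nu(w)$. Then $|B|=|A|/4$ and $\nu(B|x)=0$.

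On the other hand, $\mu_\theta(x)$ does not involve $\theta(w)$. For $y\in B$, (8) gives
$$\mu_\theta(xy)=|A|^{-1}\mu_\theta(x)\big(1\pm(-1)^{\theta(w)}\big).$$
Integrating over $\theta$ gives $\mu(y|x)=1/|A|$. Hence $\mu(B|x)=1/4$ and $e_t\ge1/4$. Distinct keys are completed at distinct dates. ∎

In each case below $\beta_\theta(g)\to0$, so Lemma 3 applies to the representation (8) itself. It therefore suffices to bound $K(T)$ from below $\mu$-almost surely, and doing so also proves **Proposition 1**.

For $r\ge3$, let $\mathcal C_r$ be the set of binary words that begin with $0^r$, end with $1^r$, and contain no other copy of either string.

**Lemma 4:** In any binary sequence, two distinct intervals that carry words of $\mathcal C_r$ are disjoint. The set $\mathcal C_r$ contains at least $2^{(r-2)n}$ words of length $(n+2)r$. The set $\mathcal C_3$ contains at least $2^{(\ell-10)/3}$ words of each length $\ell\ge10$.

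**Proof:** Let the intervals be $[i,j]$ and $[i',j']$, with $i\le i'\le j$. The string $0^r$ that starts at $i'$ cannot contain date $j$, where the bit is 1. It therefore lies in $[i,j]$, so $i'=i$. Both words then end at the first completion of $1^r$, so $j'=j$.

For the first count, place between $0^r$ and $1^r$ any $n$ pieces of the form $1z0$, with $z\in\{0,1\}^{r-2}$. For $r=3$, adding zero, one or two pieces $10$ gives every length $\ell\ge10$. ∎

**Proof of Theorem 2:** Choose $r\ge\max(3,3/c)$. Let $\mathcal W=\mathcal C_r$, and let $a^I_s=1$ throughout $I$. This is Example 1. By Lemma 4 no key is a prefix or a suffix of another, and no family cancels on a single date. So $\beta_\theta(1)=0$ by Lemma 2.

Let $\ell=\lfloor\log T-3\log\log T\rfloor$. For large $T$, the probability that some binary word of length $\ell$ is missing from $U_1^T$ is at most
$$2^\ell\exp\big(-2^{-\ell}\lfloor T/\ell\rfloor\big)\le T\exp\big(-(\log T)^2/2\big).$$
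This is summable in $T$. So almost surely, for all large $T$, every key of length at most $\ell$ has occurred. Then, by Lemma 4,
$$K(T)\ge2^{(r-2)(\lfloor\ell/r\rfloor-2)}\ge T^{1-3/r}$$
for all large $T$. ∎

The remaining two proofs arrange the keys in *levels*. All keys of level $i$ have the same length $m_i$. They begin with a marker $\alpha_i$ and end with a marker $\omega_i$, where all the markers are distinct words of $\mathcal C_3$. By Lemma 4, distinct occurrences have disjoint markers. In particular, no key is a prefix or a suffix of another. We write $\rho_i$ for the probability that $m_i$ fair bits form a key of level $i$.

**Lemma 5:** If $2m_i\le T\le2^{m_i/4}$, then
$$P\big(K(T)<T\rho_i/3\big)\le\frac{72m_i}{T\rho_i}+2^{-m_i/2}.$$

**Proof:** The number of occurrences of level $i$ in $U_1^T$ has mean at least $T\rho_i/2$. Its variance is at most $2m_iT\rho_i$, since disjoint windows are independent. Chebyshev's inequality gives the first term. Two different windows of length $m_i$, overlapping or not, carry the same word with probability $2^{-m_i}$. So the probability that any word of this length is repeated is at most $T^22^{-m_i}\le2^{-m_i/2}$. ∎

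**Proof of Theorem 3(ii):** For $i\ge3$, put $m_i=2^i$ and
$$q_i=6f\big(2^{2^{i-3}}\big)+4^{-i}.$$
Two applications of Cauchy's condensation test give $\sum_im_iq_i<\infty$. Choose integers $\ell_i$ with $q_i\le4^{-\ell_i}<4q_i$. We use only levels $i\ge i_0$, where $i_0$ is large enough that
$$\sum_{i\ge i_0}m_i4^{-\ell_i}\le1/100.$$
Then $i/2\le\ell_i\le i$, so at most $2\ell$ levels have $\ell_i=\ell$. After increasing $i_0$ if necessary, Lemma 4 supplies distinct markers $\alpha_i,\omega_i$ of length $\ell_i$.

The keys of level $i$ are all words of length $m_i$ that begin with $\alpha_i$ and end with $\omega_i$. Thus $\rho_i=4^{-\ell_i}$. For an occurrence $I$ with right end $j$, and for $s$ in the interior of $I$, put
$$a^I_s=Y_{\lfloor(s+j)/2\rfloor}.$$

We first bound the mixing coefficients. Fix an interval $G$ of $g$ dates, and a finite family $\mathcal S$ of possible occurrences, specified by their levels and positions, that meet $G$ and together cover it. Their markers must be disjoint if they all occur. So they all occur with probability at most the product of their $\rho_i$.

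Condition on a sequence $U$ in which they do occur. For $s\in G$, let $j(s)$ be the largest right end of a member containing $s$. This is nondecreasing in $s$. Consider the even dates $s\in G$ that are not endpoints of members. There are at least $\lfloor g/2\rfloor-2|\mathcal S|$ of them.

At each such date, the sum of the coefficients is a sum of distinct $Y$ variables, because right ends differ by at least 2. The largest index in the sum is $\lfloor(s+j(s))/2\rfloor$, which increases strictly along these dates. The sums are therefore independent fair bits. Hence $\mathcal S$ cancels with conditional probability at most $4^{|\mathcal S|}2^{-\lfloor g/2\rfloor}$.

At most $m_i+g$ positions of level $i$ meet $G$. Summing over $\mathcal S$ and using both parts of Lemma 2,
$$\beta_\theta(g)\le2^{-\lfloor g/2\rfloor}\exp\Big(4\sum_i(m_i+g)\rho_i\Big)\le2^{-\lfloor g/2\rfloor}e^{(1+g)/25}\le2^{1-g/3}.$$

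We now count keys. For large $n$, choose $i$ with $4n\le m_i<8n$. Then $\rho_i\ge4^{-i}\ge(8n)^{-2}$. By Lemma 5 and the Borel–Cantelli lemma, almost surely $K(2^n)\ge2^n\rho_i/3$ for all large $n$. If $2^n\le T<2^{n+1}$, then $T\ge2^{2^{i-3}}$, so $\rho_i\ge6f(T)$. It follows that
$$K(T)\ge K(2^n)\ge2^{n+1}f(T)\ge Tf(T).$$
∎

**Proof of Theorem 4:** By decreasing $b$, we may assume that it is nonincreasing and tends to zero. We construct levels $i=1,2,\dots$, with increasing lengths $m_i$, together with gap lengths $g_1<g_2<\cdots$. They will satisfy the following condition for every $U$:

$(*_i)$ No family of occurrences of levels at most $i$ cancels on an interval of $g_i$ dates.

The keys of level $i$ are the words of length $m_i$ that begin with $\alpha_i$, end with $\omega_i$, and contain no other copy of $\alpha_i$. Two occurrences of the same level are disjoint. Otherwise the opening marker of the later one, being disjoint from the closing marker of the earlier one, would lie inside the earlier one.

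The coefficients at level $i$ repeat a fixed pattern $\pi_i$ from the left end of the occurrence, except that both end coefficients are set to 1. We require $|\alpha_i|\ge i+5$ and $m_i\ge g_i$. The order of the choices matters: $\pi_i$ and $g_i$ are fixed before $\omega_i$, which is fixed before $\alpha_i$ and $m_i$.

*Choice of $\pi_i$ and $g_i$.* Take $\pi_1=(1)$ and $g_1=1$. Then $(*_1)$ holds by disjointness.

For $i>1$, consider the restriction to an interval $J$ of $d$ dates of a sum of coefficient vectors from lower levels. It is determined by the levels and positions of the summands that meet $J$. Their opening markers are disjoint, and lie in a fixed interval of $d+2m_{i-1}$ dates. So the number of possible restrictions, over all $U$, is at most the number of tilings of that interval by unit tiles and by one type of tile of length $|\alpha_j|$ for each $j<i$. Since
$$\tfrac23+\sum_{j\ge1}\big(\tfrac23\big)^{j+5}<1,$$
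induction on the length bounds this number by $(3/2)^{d+2m_{i-1}}$. For large $d$ this is less than $2^d$. Choose such a $d$ and a pattern $\pi_i\in\{0,1\}^d$ that is not a possible restriction. Put $g_i=g_{i-1}+4d+4$.

*Verification of $(*_i)$.* Suppose that a family of occurrences of levels at most $i$ cancels on $G$, where $|G|=g_i$. If a member of level $i$ shares at least $2d+2$ dates with $G$, then its coefficients read $\pi_i$ on some interval $J\subset G$. No other member of level $i$ meets $J$, so the lower members sum to $\pi_i$ there. This contradicts the choice of $\pi_i$.

Since $m_i\ge g_i$, members of level $i$ can therefore meet only the first and last $2d+2$ dates of $G$. By Lemma 2(a), the middle $g_{i-1}$ dates are covered by lower members. The members that meet those dates then cancel on them, contrary to $(*_{i-1})$.

*Choice of the markers.* Choose a new marker $\omega_i$ with $2^{-|\omega_i|}\le2^{-i}b(g_i)$. Then choose a new, very long marker $\alpha_i$, and put
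$$m_i=2^{|\alpha_i|-1},\qquad T_i=2^{m_i/4}.$$
An additional copy of $\alpha_i$ would have to lie between the two markers, and this has probability at most $m_i2^{-|\alpha_i|}=1/2$. Hence
$$\frac{2^{-|\omega_i|}}{4m_i}\le\rho_i\le\frac{2^{-|\omega_i|}}{2m_i}.\tag{9}$$
We take $\alpha_i$ so long that, besides the earlier requirements, we have $m_i\ge|\alpha_i|+|\omega_i|$, $T_i\ge2m_i$ and $\phi(T_i)\le2^{-|\omega_i|}/48$, and the bound of Lemma 5 at $T=T_i$ is at most $2^{-i}$.

By (9) and the Borel–Cantelli lemma, almost surely, for all large $i$,
$$K(T_i)\ge\frac{T_i\rho_i}3\ge\frac{2^{-|\omega_i|}\,T_i}{48\log T_i}\ge\phi(T_i)\frac{T_i}{\log T_i}.$$

Finally, let $g_i\le g<g_{i+1}$. By $(*_i)$, a family that cancels on an interval of $g_i$ dates must contain an occurrence of a level above $i$. Lemma 2 and (9) give
$$\beta_\theta(g)\le\beta_\theta(g_i)\le\sum_{j>i}(m_j+g_i)\rho_j\le\sum_{j>i}2^{-j}b(g_j)\le b(g).$$
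∎

**Proof of Corollary 1:** Part (a) follows from Theorems 1 and 2.

In part (b), sufficiency is Theorem 3(ii). For necessity, Theorem 3(i) gives, almost surely,
$$\sum_T\frac{N_\epsilon(T)}{T^2}\le\sum_{t:\,e_t\ge\epsilon}\frac1t<\infty.$$
If $N_\epsilon(T)\ge Tf(T)$ for all large $T$ with positive probability, it follows that $\sum_Tf(T)/T<\infty$.

In part (c), if $b$ vanishes somewhere then Theorem 1 applies. Otherwise, use Theorem 4 with $\phi(T)=1/\log(T+1)$. ∎
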